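\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\noise}{\mathsf{noise}}
\newcommand{\structure}{\mathsf{structure}}
\newcommand{\Split}{\textsc{Split}}
\newcommand{\Balance}{\textsc{Balance}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\sign}{sign}

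\title{Membership Queries in Testable Learning:\\ A Short Proof by Complementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lange and Qiao \cite{LQ26} proved that a testable learner with membership queries (TL-Q) can be turned into a sample-based refutation algorithm, and hence into a sample-based agnostic learner. Their reduction keeps the examples that agree with a random function, and their analysis shows by concentration that this filtering nearly preserves the error of the best concept.

We give a shorter proof. We run the learner twice, on a random function and on its complement. Each example agrees with exactly one of the two, so in one of the runs the error of the best concept does not increase at all. The rest of the reduction needs only second moments. It recovers the full theorem, including semi-agnostic learners and biased noise, with a weaker hypothesis and no more samples.

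The new refutation algorithm detects structure under every marginal. In a separate section, we use this to show that TL-Q implies \emph{testable} learning from samples, as Lange and Qiao conjectured, for all distribution families covered by their theorem.
\end{abstract}

\section{Introduction}

A distribution-specific learner relies on an assumption about its data that the user may be unable to check. In the \emph{testable learning} model of Rubinfeld and Vasilyan \cite{RV23}, the learner is allowed to answer $\bot$, and in exchange it must meet two requirements:
\begin{itemize}
\item \textbf{Soundness:} Whatever the distribution, it is unlikely to return a hypothesis with error above $\mathrm{opt}+\eps$. A \emph{semi-agnostic} learner is allowed $c\cdot\mathrm{opt}+\eps$.
\item \textbf{Completeness:} When the assumption is true, it is unlikely to answer $\bot$.
\end{itemize}

\subsection{Membership Queries in Agnostic and Testable Learning}

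Feldman \cite{Feldman09} showed that membership queries add no power to distribution-free agnostic learning, whereas they do add power over the uniform distribution if one-way functions exist. Testable learning lies between these two settings. The main theorem of Lange and Qiao limits what queries can achieve there.

\begin{theorem}[\cite{LQ26}; Theorem~\ref{thm:main} and Corollary~\ref{cor:agnostic}, informal]
\label{thm:informal}
Over a sufficiently spread-out distribution, a time-$t$ agnostic testable learner with queries yields a refutation algorithm and an agnostic learner that use only random examples and run in time $\mathrm{poly}(t,1/\eps)$.
\end{theorem}

Their proof runs the learner on a random instance built from the data, and much of its effort goes into showing that this instance is likely to resemble the data.

\begin{question}
Can the reduction be proved without any concentration bound for the random instance?
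\end{question}

We show that it can. Section~\ref{sec:reduction} contains the whole reduction and its analysis. The argument also has the following consequence, which is not used in the proof of Theorem~\ref{thm:informal}.

\begin{theorem}[Theorem~\ref{thm:testable}, informal]
The sample-based learner in Theorem~\ref{thm:informal} can itself be made testable.
\end{theorem}

\subsection{Technical Overview}

A refutation algorithm must tell apart labels that some concept predicts well ($\structure$) and labels that are independent of the points ($\noise$). A learner without queries does this by training and testing. The difficulty is to answer queries consistently with the examples.

The idea of \cite{LQ26}, which we keep, is to answer according to a random function $f$ and to show the learner only examples with $y=f(x)$. On noise, this leaves the marginal unchanged. The learner must then return a hypothesis, and that hypothesis cannot predict $f$. On structure, one needs a good concept $g$ to remain good on the surviving examples. Its error there is a ratio of two sums that depend on $f$, and \cite{LQ26} proves a concentration bound for each. To handle noise of bias $p$, they give $f$ the same bias, simulate its coins with spare labels, and thin the survivors at label-dependent rates. They also bound the probability of repeated or queried test points.

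Our observation is that the discarded examples form a legal instance too: with $\pm1$ labels, they are labeled by $-f$. The error of $g$ is a weighted average of its errors on the two parts. So \emph{for every $f$}, one part is at least as favorable to $g$ as the original distribution, and we simply try both. The randomness of $f$ now matters only on noise, where a single second moment accounts for sampling error, repetitions and queries together.

We remove the bias before the reduction starts, by resampling so that the two labels are equally likely. If the rarer label has probability $\beta$, this multiplies errors by at most $1/(2\beta)$, a loss that the parameters of the theorem can absorb.

\subsection{Related Work and Discussion}

\paragraph{Queries in testable learning.}
The closest work is \cite{LQ26}, and we know of no other proof of its main theorem. The statement, the route through refutation, the random target function and the treatment of $\bot$ as $\structure$ all come from that paper. We do not revisit its results on juntas or statistical queries. Bun, Desai and Ferreira Pinto Jr.\ \cite{BDF26} show that queries can help to make testable learners proper. They also run a testable learner on an equal mixture of two distributions labeled by origin, and our balancing step is the same standard device.

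\paragraph{Refutation and boosting.}
Equivalences between learning and refutation are due to Vadhan \cite{Vadhan17} and to Kothari and Livni \cite{KL18}. Like \cite{LQ26}, we quote the latter to pass from refutation to agnostic learning. Section~\ref{sec:testable} reproves that passage, up to polynomial factors, in a testable form. It uses the hybrid argument of \cite{Vadhan17,KL18} and the boosting-by-relabeling method of Kalai and Kanade \cite{KK09} and Feldman \cite{Feldman10}. Klivans, Patel, Stavropoulos and Vasilyan \cite{KPSV26} also combine hybrids and boosting with a learner that may reject, in the setting of distribution shift.

\subsubsection{Directions for Future Work}

For $c>1$, our sample-based learners have excess error $1-1/c+O(\eps)$, as in \cite{LQ26}. We leave open their question of how semi-agnostic TL-Q relates to semi-agnostic learning from samples.

\section{Preliminaries}

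\subsection{Errors and Correlations}

The domain $\mcX$ is finite, $\mcC$ is a class of functions $\mcX\to\bits$, and $\mcF$ is a family of distributions on $\mcX$. Throughout, $c\ge1$ and $0<\eps<1/8$. For a distribution $P$ on $\mcX\times\bits$, let
\[
\err_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y],\qquad
\cor_P(h)=\E_{(x,y)\sim P}[y\,h(x)]=1-2\err_P(h),
\]
and $\err_P(\mcC)=\min_{g\in\mcC}\err_P(g)$. The \emph{marginal} of $P$ is the law of $x$. For a distribution $\mcD$ on $\mcX$, we write $\|\mcD\|_2^2=\sum_x\mcD(x)^2$.

\subsection{Refutation and Learning}

\begin{definition}[Biased refutation \cite{KL18,LQ26}]
An \emph{$(\alpha,\eta)$-refutation algorithm} for $\mcC$ over $\mcF$ receives i.i.d.\ examples from a distribution $P$ with marginal in $\mcF$, and satisfies:
\begin{itemize}
\item \emph{Completeness:} If $\err_P(\mcC)\le\eta$, it returns $\structure$ with probability at least $2/3$.
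\item \emph{Soundness:} If $y$ is independent of $x$ and $\Pr[y=1]\in[\alpha,1-\alpha]$, it returns $\noise$ with probability at least $2/3$.
\end{itemize}
The case $\alpha=1/2$ is called \emph{$\eta$-refutation}.
\end{definition}

An agnostic learner over $\mcD$ has \emph{excess error} $\xi$ if, given examples from any $P$ with marginal $\mcD$, it finds $h$ with $\err_P(h)\le\err_P(\mcC)+\xi$ with probability at least $3/4$. The next lemma is used only for Corollary~\ref{cor:agnostic}.

\begin{lemma}[{\cite[Lemma 6]{KL18}, with correlation threshold $1-2\eta$}]
\label{lem:KL}
An $\eta$-refutation algorithm for $\mcC$ over $\mcD$ with $n$ samples and time $T$ yields an agnostic learner for $\mcC$ over $\mcD$ with excess error $1-2\eta+\eps$, using $O(n^3/\eps^2)$ samples and time $O(Tn^2/\eps^2)$.
\end{lemma}

\subsection{Testable Learning with Queries}

\begin{definition}[TL-Q \cite{LQ26}]
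An instance consists of a distribution $\mcD$ on $\mcX$ and a target $f:\mcX\to\bits$. Let $P$ be the law of $(x,f(x))$ for $x\sim\mcD$. A \emph{$(c,\eps,\delta)$-TL-Q algorithm} for $\mcC$ over $\mcF$ receives $m$ i.i.d.\ examples from $P$, makes at most $q$ adaptive queries to $f$, and in time $t$ returns either $\bot$ or a hypothesis $h:\mcX\to\bits$, not necessarily in $\mcC$. It satisfies:
\begin{itemize}
\item \emph{Soundness:} On every instance, the probability that it returns a hypothesis with $\err_P(h)>c\cdot\err_P(\mcC)+\eps$ is at most $\delta$.
\item \emph{Completeness:} On every instance with $\mcD\in\mcF$, it returns $\bot$ with probability at most $\delta$.
\end{itemize}
\end{definition}

As in the time bounds of \cite{LQ26}, handling an example, accessing a table and evaluating $h$ each count as one step. Our reduction makes $O(1/\eps^2)$ such evaluations.

\section{From Testable Learning with Queries to Refutation and Learning}

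\subsection{A Reduction by Complementation}
\label{sec:reduction}

Fix a $(c,\eps,\frac1{10})$-TL-Q algorithm $\mcA$ with $m$ samples, $q$ queries and time $t$, and put
\[
s=\lceil100/\eps^2\rceil,\qquad n=4(m+s).
\]
Algorithm~\ref{alg:split} handles unbiased noise, and Algorithm~\ref{alg:balance} reduces the general case to it.

\begin{algorithm}[h]
\caption{\Split, on $n$ examples}
\label{alg:split}
\begin{algorithmic}[1]
\State Let $f:\mcX\to\bits$ be uniformly random. Each value is drawn and stored when first needed.
\State Append each example $(x,y)$ to the list $S_b$, where $b=y\,f(x)$.
\State If $S_{+1}$ or $S_{-1}$ has fewer than $m+s$ entries, \Return $\structure$.
\For{$b\in\bits$}
\State Run $\mcA$ on the first $m$ entries of $S_b$, answering its queries according to $b\cdot f$.
\State If $\mcA$ returns $\bot$, \Return $\structure$. Otherwise let $h$ be its hypothesis.
\State Let $\sigma$ be the average of $y\,h(x)$ over the next $s$ entries of $S_b$. If $\sigma\ge\eps$, \Return $\structure$.
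\EndFor
\State \Return $\noise$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\Balance, with parameter $\alpha$, on $N=\lceil n/(\alpha-\eps)\rceil$ examples}
\label{alg:balance}
\begin{algorithmic}[1]
\State If some label occurs fewer than $(\alpha-\eps)N$ times, \Return $\structure$.
\State Repeat $n$ times: toss a fair sign and select the first unused example with that label.
\State \Return the answer of \Split{} on the selected examples.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Suppose that $\mcC$ has a $(c,\eps,\frac1{10})$-TL-Q algorithm over $\mcF$ with $m$ samples, $q$ queries and time $t$, and that
\begin{equation}
\label{eq:spread}
(m+q+1)\,\|\mcD\|_2^2\le\eps^2/100\qquad\text{for all }\mcD\in\mcF.
\end{equation}
Let $0\le\eta<(1/2-4\eps)/c$ and $\alpha=c\eta+4\eps$. Then \Balance{} is an $(\alpha,\eta)$-refutation algorithm for $\mcC$ over $\mcF$ with
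\[
N=O\!\left(\frac{m+1/\eps^2}{\alpha}\right)\ \text{samples and}\ O(N+t)\ \text{time}.
\]
\end{theorem}

This contains the refutation theorem of \cite{LQ26}. With $\kappa=\sup_{\mcD\in\mcF}\|\mcD\|_2\le1$, that theorem assumes $m+q/\eps^2\ll1/\kappa$ and $\eps^2\ge ck\kappa$ for a large constant $k$. For $k\ge200$, these assumptions give $(m+q+1)\kappa^2\le2\kappa\le\eps^2/100$, which is \eqref{eq:spread}. Its conclusion has the same $\alpha$ and $\eta$, with $m'=O((m+1/\eps^2)/\eps+q)$ samples and $O(m'+t)$ time. Since $\alpha\ge4\eps$, our bounds are within these.

\subsubsection{Properties of the Split}

The first lemma assumes nothing about the marginal and does not use the randomness of $f$.

\begin{lemma}[Structure]
\label{lem:structure}
Let $P$ be any distribution with $c\cdot\err_P(\mcC)\le1/2-2\eps$. On i.i.d.\ examples from $P$, \Split{} returns $\structure$ with probability at least $0.89$.
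\end{lemma}

\begin{proof}
Fix $f$, and let $g\in\mcC$ be optimal for $P$. Let $P_b$ be $P$ conditioned on $y\,f(x)=b$, for each $b$ for which this event has positive probability. Since $\err_P(g)$ is a weighted average of the numbers $\err_{P_b}(g)$, we can fix $b$ with
\[
\err_{P_b}(g)\le\err_P(g).
\]
Under $P_b$ we always have $y=b\,f(x)$, so $P_b$ is a TL-Q instance with target $b\cdot f$.

Condition on which list each example joins. If a list is too short, \Split{} returns $\structure$. Otherwise, the entries of $S_b$ are i.i.d.\ from $P_b$. By soundness, with probability at least $0.9$, run $b$ returns either $\bot$ or a hypothesis with
\[
\err_{P_b}(h)\le c\cdot\err_P(g)+\eps\le1/2-\eps.
\]
Given such an $h$, the average $\sigma$ has mean at least $2\eps$ and variance at most $1/s$. Chebyshev's inequality gives $\Pr[\sigma<\eps]\le1/(s\eps^2)\le0.01$.
\end{proof}

\begin{lemma}[Noise]
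\label{lem:noise}
Assume \eqref{eq:spread}. If the points are i.i.d.\ from some $\mcD\in\mcF$ and the labels are independent fair signs, then \Split{} returns $\structure$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
Given $f$ and all the points, the signs $y\,f(x)$ are independent and fair. Hence the assignment of examples to lists is uniformly random and independent of $f$ and the points. By Chebyshev's inequality, some list has fewer than $n/4=m+s$ entries with probability at most $4/n\le0.01$.

Fix an assignment in which both lists are long enough, and consider run $b$ on its own. Its target $b\cdot f$ is uniformly random, and the points of $S_b$ are i.i.d.\ from $\mcD$, independently of the target. By completeness, it returns $\bot$ with probability at most $0.1$.

Now condition on the examples, coins and query answers of this run, and suppose that it returns $h$. This fixes $h$ and the set $T$ of at most $m+q$ points whose labels $\mcA$ has seen. The conditioning involves $f$ only through its values on $T$, so its other values are still independent fair signs. The test points are still i.i.d.\ from $\mcD$ and independent of $f$. For two test entries $(x,y)$ and $(x',y')$, the product
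\[
y\,h(x)\cdot y'\,h(x')=f(x)f(x')\,h(x)h(x')
\]
therefore averages to zero over $f$ unless $x=x'$ or $x,x'\in T$. Expanding $\sigma^2$, and using $\mcD(T)^2\le|T|\,\|\mcD\|_2^2$ (Cauchy--Schwarz), we get
\[
\E[\sigma^2]\le\frac1s+\|\mcD\|_2^2+\mcD(T)^2\le\frac1s+(m+q+1)\|\mcD\|_2^2\le0.02\,\eps^2 .
\]
So $\Pr[\sigma\ge\eps]\le0.02$. By a union bound over the two runs, \Split{} returns $\structure$ with probability at most $0.01+2(0.1+0.02)=1/4$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $P$ be the input distribution, and let $\beta\le1/2$ be the probability of its rarer label. By Chebyshev's inequality, the smaller of the two empirical label frequencies is within $\eps$ of $\beta$, except with probability $1/(4N\eps^2)\le0.01$.

Condition on any sequence of $N$ labels that passes line~1 of \Balance. Each label occurs at least $n$ times, so line~2 never runs out of examples. The points are independent, each drawn from $P$ conditioned on its label. Thus the selected examples are i.i.d.\ from the balanced distribution
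\[
\overline P(x,y)=\tfrac12\,P(x\mid y)\le\frac{P(x,y)}{2\beta}.
\]

\begin{itemize}
\item \textbf{Structure:} Suppose that $\err_P(\mcC)\le\eta$. If $\beta<\alpha-2\eps$, then line~1 returns $\structure$ with probability at least $0.99$. Otherwise $c\eta=\alpha-4\eps\le\beta-2\eps$, and so
\[
c\cdot\err_{\overline P}(\mcC)\le\frac{c\eta}{2\beta}\le\frac12-\frac{\eps}{\beta}\le\frac12-2\eps.
\]
Either line~1 returns $\structure$, or \Split{} does so with probability at least $0.89$ by Lemma~\ref{lem:structure}.

\item \textbf{Noise:} Suppose that $y$ is independent of $x$ and $\beta\ge\alpha$. Line~1 is passed with probability at least $0.99$. The distribution $\overline P$ has the same marginal as $P$ and an independent fair label. By Lemma~\ref{lem:noise}, the output is $\noise$ with probability at least $0.99\cdot3/4>2/3$.
\end{itemize}
The algorithm runs $\mcA$ at most twice and takes $O(N)$ further steps.
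\end{proof}

\subsection{TL-Q Yields an Agnostic Learner}

The passage to learning is the same as in \cite{LQ26}. Their bounds are those below with the larger quantity $m'$ in place of $n$.

\begin{corollary}
\label{cor:agnostic}
Under the hypotheses of Theorem~\ref{thm:main}, $\mcC$ is agnostically learnable from random examples over $\mcF$ with excess error $1-1/c+5\eps$. The learner uses $O(n^3/\eps^2)$ samples and $O(n^2(n+t)/\eps^2)$ time, where $n=O(m+1/\eps^2)$.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:structure} and~\ref{lem:noise}, \Split{} is an $\eta$-refutation algorithm for $\eta=(1/2-2\eps)/c$, with $n$ samples and time $O(n+t)$. Apply Lemma~\ref{lem:KL}, and note that $1-2\eta+\eps\le1-1/c+5\eps$.
\end{proof}

This completes the proof of Theorem~\ref{thm:informal}.

\section{An Extension: Testable Learning from Samples}
\label{sec:testable}

Because Lemma~\ref{lem:structure} holds for every marginal, \Split{} can certify that no concept correlates with the residual of a predictor. We use this as the stopping rule for boosting. For $c=1$, the result is the conjecture of \cite{LQ26} for families satisfying \eqref{eq:spread}. The proof does not use Lemma~\ref{lem:KL}.

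\begin{theorem}
\label{thm:testable}
Under the hypotheses of Theorem~\ref{thm:main}, there is a $\mathrm{poly}(m,t,1/\eps)$-time algorithm that, given only i.i.d.\ examples from an arbitrary $P$, satisfies the following with probability at least $0.9$:
\begin{itemize}
\item \emph{Soundness:} If it returns a hypothesis $h$, then $\err_P(h)\le\err_P(\mcC)+1-1/c+5\eps$.
\item \emph{Completeness:} If the marginal of $P$ is in $\mcF$, it does not return $\bot$.
\end{itemize}
\end{theorem}

\subsection{Refuting the Residual}

For $\phi,u:\mcX\to[-1,1]$, write $R_\phi(u)=\E_P[(y-\phi(x))\,u(x)]$. Let $Q_\phi$ be the law of $(x,z)$, where $(x,y)\sim P$ and $z$ is a random sign with mean $(y-\phi(x))/2$. It has the same marginal as $P$, and $\E_{Q_\phi}[z\,u(x)]=R_\phi(u)/2$. Let $a(\phi)$ be the probability that \Split{} returns $\structure$ on examples from $Q_\phi$.

A \emph{hybrid function} $u$ is drawn as follows, after \cite{KL18}. Pick $i\in\{1,\dots,n\}$ uniformly. Fill the input positions of \Split{} before $i$ with examples from $Q_\phi$, and those after $i$ with examples from $P$ relabeled by fair signs. Draw and fix the coins of \Split. Let $r(x,z)\in\{0,1\}$ indicate that it returns $\structure$ when $(x,z)$ is placed in position $i$, and set $u(x)=r(x,1)-r(x,-1)$.

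\begin{claim}
\label{clm:hybrid}
If the marginal of $P$ is in $\mcF$ and $a(\phi)\ge3/4$, then $\Pr_u[R_\phi(u)\ge1/n]\ge1/(2n)$.
\end{claim}

\begin{proof}
Let $a_i$ be the probability of $\structure$ when the first $i$ examples come from $Q_\phi$ and the rest have fair labels. Lemma~\ref{lem:noise} gives $a_n-a_0\ge1/2$. The identity
\[
r(x,z)-\tfrac12\bigl(r(x,1)+r(x,-1)\bigr)=\tfrac12\,z\,u(x)
\]
gives $a_i-a_{i-1}=\E[R_\phi(u)\mid i]/4$. Averaging over $i$ yields $\E[R_\phi(u)]\ge2/n$. The claim follows because $R_\phi(u)\le2$ always.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:testable}}

\begin{proof}
Put $\gamma=1/(3n)$ and start from $\phi=0$. Run the following round at most $10n^2$ times, returning $\bot$ if the rounds run out.
\begin{enumerate}
\item Let $h=\sign(\phi)$, with $\sign(0)=1$. List $-h$ together with $\lceil2n\ln(200n^2)\rceil$ independent hybrid functions. Estimate $R_\phi(u)$ to within $\gamma$ for each listed $u$.
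\item If some $u$ has estimate at least $2\gamma$, replace $\phi$ by $\phi+\gamma u$ clipped to $[-1,1]$, and start the next round.
\item Otherwise, estimate $a(\phi)$ to within $0.05$. Return $h$ if the estimate is at most $0.8$, and return $\bot$ if it is larger.
\end{enumerate}
By Hoeffding's inequality, $\mathrm{poly}(n)$ fresh examples make all the estimates accurate, except with probability $0.05$. By Claim~\ref{clm:hybrid}, when the marginal is in $\mcF$, every round with $a(\phi)\ge3/4$ lists some $u$ with $R_\phi(u)\ge3\gamma$, except with total probability $10n^2/(200n^2)=0.05$. Assume that neither failure occurs.

\paragraph{Running time.}
The potential $\E_P[(y-\phi(x))^2]$ starts at $1$, and clipping cannot increase it. Each update lowers it by at least $2\gamma R_\phi(u)-\gamma^2\ge\gamma^2$, so step~3 is reached after at most $9n^2$ updates. One evaluates $\phi(x)$ by replaying the updates in order, with at most two runs of \Split{} for each. The total time is thus $\mathrm{poly}(n,t)$.

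\paragraph{Completeness.}
Step~3 returns $\bot$ only if $a(\phi)\ge3/4$. When the marginal is in $\mcF$, such a round makes an update in step~2 and never reaches step~3.

\paragraph{Soundness.}
If $h$ is returned, then $R_\phi(-h)\le3\gamma=1/n$ and $a(\phi)\le0.85$. By Lemma~\ref{lem:structure}, the latter forces $c\cdot\err_{Q_\phi}(\mcC)>1/2-2\eps$. Equivalently, every $g\in\mcC$ has $R_\phi(g)<2\rho$, where $\rho=1-(1-4\eps)/c$. Since $\phi g\le|\phi|=\phi h$ pointwise,
\[
\cor_P(g)=R_\phi(g)+\E_P[\phi g]\le2\rho+\E_P[\phi h]=2\rho+R_\phi(-h)+\cor_P(h).
\]
Hence $\err_P(h)\le\err_P(g)+\rho+1/(2n)\le\err_P(g)+1-1/c+5\eps$.
\end{proof}

\end{document}
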